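# A Certificate-Free Proof of the Subset Random Sampling Theorem for Finite Time-Vertex Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset random sampling observes a low-rank time-vertex graph signal at random positions inside a random submatrix. Sheng, Shu, Feng and Hu gave a sample size at which this submatrix can be completed exactly and then extended by inpainting. Their proof invokes Recht's matrix completion theorem. We give a direct proof that uses no completion theorem, no dual certificate and no golfing scheme. The idea is to normalize the descent directions of the nuclear norm in the entrywise $\ell_1$ norm and to show, by a one-step recursion, that none of them vanishes on the samples. The proof keeps the constant 32, covers complex signals, removes three factors from the sample size and improves the success probability. We also show that the original statement cannot be read as exact recovery of the unobserved rows and columns, and we bound the error there.

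## I. Introduction

Measurements taken on a network over time form a matrix, with one row for each vertex and one column for each instant. Such a matrix is called a finite time-vertex graph signal (FTVGS). When only some sensors can operate, and only at some instants, all observations lie in a submatrix. Sheng *et al.* [1], [2] modeled this situation by *subset random sampling*. Their main result [1, Theorem 1] gives a number of samples sufficient for reconstruction.

Their proof transfers rank and incoherence from the signal to the submatrix, completes the submatrix by Recht's theorem [3], and fills in the rest by total variation (TV) inpainting. Most of the difficulty lies in Recht's theorem, which is proved by constructing a dual certificate from many independent batches of samples.

This paper avoids that construction. Its contributions are as follows.

- We bound the probability that some vector of a given set vanishes on all sampled coordinates (Lemma 1). Exact matrix completion then follows from two norm estimates for a single random matrix (Lemma 2).
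- We deduce the sampling theorem, with fewer samples and a higher success probability (Theorem 1). Beyond elementary linear algebra and probability, we use only the matrix Chernoff and Golden–Thompson inequalities.
- We identify two points at which the printed statement is false if taken literally. Its probability bound can exceed one (Section IV-B), and no method recovers the unselected rows and columns exactly (Proposition 1). We prove recovery in the sense of the proof and discussion in [1], namely exact completion followed by inpainting, and we add an error bound.

Section II reviews earlier work, and Section III gives the model. Section IV states the results. Section V treats the unobserved rows and columns, and Section VI concludes. The proofs are in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are *entrywise*: the sum and the maximum of the moduli of the entries. The inner product is $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$. The vector or matrix $e_s$ has a one at position $s$ and zeros elsewhere. Logarithms are natural.

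## II. Related Works

### A. Proofs by Dual Certificates

Candès and Recht [4] and Candès and Tao [5] proved exact completion by expanding a dual certificate in a series. Gross [6] introduced the golfing scheme, which Recht [3] adapted to obtain the theorem used in [1]. This is the simplest earlier proof we know, and the recent textbook [7, Section 16.4] also proceeds by golfing.

Hariri [8] and Yan *et al.* [9] recently reached the optimal order $\mu rn\log n$ for $n\times n$ matrices of rank $r$ and incoherence $\mu$. They use more elaborate certificates. Our bound, like that of [1], is quadratic in $\mu r$, so it does not replace their results.

### B. Proofs by Descent Directions

Showing that a random null space misses all descent directions is a standard method for Gaussian measurements [10], [11]. For sampled entries, symmetrization and the contraction principle [12] are standard tools for *approximate* recovery [13].

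Lemma 1 is a one-sided form of symmetrization and contraction, which we prove directly. The closest precedent for its use is the $\ell_1$ subspace sampling argument of Talagrand [14] and Cohen and Peng [15]. That argument also reduces a supremum to the largest entry of a projected random vector. We apply the idea to the descent directions of the nuclear norm, and we are not aware of an earlier proof of exact completion along these lines.

## III. Model

Let $\mathcal G$ be a graph on $N$ vertices with incidence matrix $Q$, and let $D_1$ be the first-order difference matrix on $T$ instants. An FTVGS is a matrix $X\in\mathbb C^{N\times T}$. The entries of $Q^{\mathsf T}X$ are its differences along edges, and those of $XD_1$ are its differences between consecutive instants.

**Assumption 1** (low rank, smoothness). *The matrix $X$ has rank $r\ge1$, and for some $C>0$,*
$$\|Q^{\mathsf T}X\|_\infty\le C,\qquad \|XD_1\|_\infty\le C. \tag{1}$$

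Condition (1) is the gradient bound of [1], read entry by entry. That paper also bounds the Laplacian quadratic form and the second differences in time. We do not need those two bounds.

Let $X=U\Sigma V^*$ be the thin singular value decomposition (SVD), and let $\kappa$ be the condition number of $\Sigma$.

**Assumption 2** (incoherence). *For some $\mu_1,\mu_2\ge1$ and all $i,j$,*
$$\|U(i,:)\|_2^2\le\frac{\mu_1r}{N},\qquad \|V(j,:)\|_2^2\le\frac{\mu_2r}{T}.$$

## IV. Subset Random Sampling

### A. Sampling Scheme

Choose a set $\mathcal I$ of $a$ rows and, independently, a set $\mathcal J$ of $b$ columns, uniformly without replacement. Then draw a list $\mathcal S$ of $m$ positions from $\mathcal I\times\mathcal J$, uniformly with replacement, and observe $X$ there. Put
$$X_{RC}=X(\mathcal I,\mathcal J),\qquad n=\max\{a,b\}.$$

Reconstruction has two stages, as in [1, Appendix C]. The first completes the submatrix:
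$$\min_{Z\in\mathbb C^{\mathcal I\times\mathcal J}}\ \|Z\|_*\quad\text{subject to}\quad Z(s)=X(s)\ \text{ for } s\in\mathcal S. \tag{2}$$
The second extends its solution $\hat Z$ by TV inpainting:
$$\min_{\hat X\in\mathbb C^{N\times T}}\ \|Q^{\mathsf T}\hat X\|_1+\|\hat XD_1\|_1\quad\text{subject to}\quad \hat X(\mathcal I,\mathcal J)=\hat Z,\ \ \hat X\text{ satisfies (1)}. \tag{3}$$

The proof in [1] does not write out its inpainting program. We include (1) as a constraint in order to obtain an error bound. Whenever $\hat Z=X_{RC}$, any other inpainting rule also returns exactly what it would return from the fully observed submatrix.

### B. Sufficient Conditions

We first recall the statement of [1]. Let $\beta>1$, $0\le\eta<1$ and $0<\delta,\epsilon<1$. Suppose that
$$a\ge\frac{3r\mu_1\log(2r/\delta)}{\epsilon^2},\qquad b\ge\frac{3r\mu_2\log(2r/\delta)}{\epsilon^2}, \tag{4}$$
$$m\ge\frac{\kappa^4}{(1-\eta)^3}\cdot\frac Na\cdot32\beta r^2\mu_1\mu_2(a+b)\log^2(2n). \tag{5}$$
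Condition (4) comes from [1, Lemma 1], where $\delta$ is introduced. Theorem 1 of [1] asserts recovery with probability at least
$$(1-\delta)^2(1-p)^2-\frac{6\log n}{(a+b)^{2\beta-2}}-n^{2-2\sqrt\beta},\qquad p=r\left[\frac{e^{-\eta}}{(1-\eta)^{1-\eta}}\right]^{\log r}. \tag{6}$$

The factor $(1-p)^2$ stands for the probability that $X_{RC}$ is incoherent. As printed, it equals $4$ when $r=3$ and $\eta=0$, and (6) can then exceed one. We replace this factor by $1$, which is at least as strong as any correction that makes it a probability.

Our first lemma involves no matrix structure.

**Lemma 1.** *Let $\mathcal K\subset\mathbb C^d$ be a compact set of vectors with $\|h\|_1=1$. Let $s_1,s_2,\dots$ be uniform on $\{1,\dots,d\}$ and $\omega_1,\omega_2,\dots$ be uniform on the unit circle, all independent. Put $g_k=\sum_{t\le k}\omega_te_{s_t}$. Let $q_m$ be the probability that some $h\in\mathcal K$ vanishes at all of $s_1,\dots,s_m$. Then, for every $\lambda>0$,*
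$$q_m\le2\exp\left(-\frac{2\lambda m}{\pi d}\right)\mathbb E\max_{h\in\mathcal K}e^{\lambda\langle g_{2m},h\rangle},$$
*where a maximum over the empty set is zero.*

Appendix A gives the proof. In Appendix B we apply it to the descent directions of the nuclear norm and obtain the next lemma.

**Lemma 2.** *Let $M\in\mathbb C^{a\times b}$ be nonzero, and let $n=\max\{a,b\}$. Let $P_1$ and $P_2$ be the orthogonal projections onto the ranges of $M$ and $M^*$. Suppose that their diagonal entries are at most $u$ and $v$, respectively, and put $w=u+v+nuv$. Draw $m$ independent uniform positions. Then $M$ is the unique matrix of least nuclear norm that agrees with $M$ at these positions, except with probability at most*
$$4n^{3/2}\exp\left(-\frac{m}{20\,abw}\right).$$

The matrix Chernoff inequality supplies $u$ and $v$ for $M=X_{RC}$. This gives the main theorem, proved in Appendix C.

**Theorem 1.** *Let $X$ satisfy Assumptions 1 and 2, let $\beta>1$, and suppose that*
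$$m\ge32\beta r^2\mu_1\mu_2(a+b)\log^2(2n). \tag{7}$$
*Then the following hold with probability at least $1-(2n)^{2-2\sqrt\beta}$.*

1. *The unique solution of (2) is $X_{RC}$.*
2. *Problem (3) has a solution, and every solution satisfies, for all $i,j$,*
$$|\hat X(i,j)-X(i,j)|\le2C\big(\operatorname{dist}_{\mathcal G}(i,\mathcal I)+\operatorname{dist}(j,\mathcal J)\big). \tag{8}$$

*If (4) also holds, then these conclusions and $\operatorname{rank}X_{RC}=r$ hold together with probability at least $1-\delta-(2n)^{2-2\sqrt\beta}$.*

Condition (5) implies (7), because $\kappa^4$, $(1-\eta)^{-3}$ and $N/a$ are each at least one. Moreover,
$$1-\delta-(2n)^{2-2\sqrt\beta}\ \ge\ (1-\delta)^2-n^{2-2\sqrt\beta}.$$
Theorem 1 therefore gives the guarantee of [1] for all dimensions and parameters, even without the middle term of (6).

Table I compares the two arguments. Our estimates (13) and (14) below are analogues of two of Recht's four estimates, and we need them only once.

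**Table I. Ingredients of the two proofs.** The numbering of [3] is that of its arXiv version.

| Ingredient | [1] together with [3] | This paper |
|---|---|---|
| Incoherence of $X_{RC}$ | Chernoff, two further SVDs, condition numbers | Chernoff, one projection formula |
| Bound on repeated samples | [3, Proposition 3.3] | Not needed |
| Near-isometry on the tangent space | [3, Theorem 3.4], for every batch | Not needed |
| Spectral and entrywise estimates | [3, Theorem 3.5, Lemma 3.6], for every batch | Once, for one matrix |
| Passage to uniqueness | Approximate-certificate criterion and golfing | Lemma 1 |

## V. Reconstruction Outside the Submatrix

The discussion after Theorem 1 of [1] acknowledges that inpainting leaves an error. The next proposition shows that every method does. Its proof, in Appendix D, is the missed-row argument of [5] with independent row signs, as in [8].

**Proposition 1.** *Let $X_0$ have rank $r$, satisfy Assumption 2 and have no zero row. Fix $C>0$, the sizes $a,b,m$, and any reconstruction rule, possibly randomized. There is a signal $X$ with the same $r,\mu_1,\mu_2,\kappa$ as $X_0$, satisfying all the smoothness bounds of [1] with constant $C$, that the rule recovers exactly with probability at most $2^{-(N-a)}$.*

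For example, take $r=2$, $\eta=0$ and $N=T=2a=2b$. Let $X_0$ be block diagonal with two equal all-ones blocks, so that $\mu_1=\mu_2=\kappa=1$. Choose $m$ as in (5). As $N$ grows, (4) holds and (6) tends to $(1-\delta)^2$. Yet the worst-case probability of recovering the whole signal exactly is at most $2^{-N/2}$.

Exact recovery of all of $X$ thus needs more information. It suffices to know the ranges of $U$ and $V$. Indeed, when $\operatorname{rank}X_{RC}=r$,
$$X=U\,U(\mathcal I,:)^\dagger\,X_{RC}\,\big(V\,V(\mathcal J,:)^\dagger\big)^*,$$
where $\dagger$ denotes the pseudoinverse. The formula is unchanged if $U$ and $V$ are replaced by other bases of their ranges.

## VI. Conclusion

The subset random sampling guarantee follows from a one-step recursion and two standard matrix inequalities. No dual certificate is needed, and the sample size depends on neither the condition number nor the ratio $N/a$. Recovery is exact on the selected submatrix. Elsewhere, exact recovery is impossible under these assumptions, and smoothness bounds the error.

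## Appendix A. Proof of Lemma 1

For compact $\mathcal L\subseteq\mathcal K$, define
$$F_k(\mathcal L)=\mathbb E\max_{h\in\mathcal L}e^{\lambda\langle g_k,h\rangle},\qquad \mathcal L_s=\{h\in\mathcal L:h(s)=0\}.$$
Put $\rho=e^{2\lambda/(\pi d)}$. We claim that, for a uniform coordinate $s$,
$$F_{k+1}(\mathcal L)\ \ge\ \frac\rho2\,F_k(\mathcal L)+\frac12\,\mathbb E_sF_k(\mathcal L_s). \tag{9}$$

We may assume that $\mathcal L$ is nonempty. Condition on $g_k$, write $g_{k+1}=g_k+\omega e_s$, and let $h_0$ maximize $\langle g_k,h\rangle$ on $\mathcal L$. Consider the event that $\omega$ lies in the half circle centered at $h_0(s)/|h_0(s)|$, or at $1$ if $h_0(s)=0$. This event has probability $1/2$ for every $s$, so it is independent of $s$.

- On the event, bound the maximum below by taking $h=h_0$. The increment $\langle\omega e_s,h_0\rangle$ has conditional mean $\frac2\pi\mathbb E_s|h_0(s)|=\frac2{\pi d}$. By Jensen's inequality, the conditional mean of the maximum is at least $\rho\,e^{\lambda\langle g_k,h_0\rangle}$.
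- Off the event, restrict the maximum to $\mathcal L_s$, where $\langle g_{k+1},h\rangle=\langle g_k,h\rangle$.

Averaging over the two cases and over $g_k$ proves (9).

Starting from $F_{2m}(\mathcal K)$, apply (9) $2m$ times. Each step either gains a factor $\rho$ or imposes a zero at a new independent coordinate. Since $F_0(\mathcal L)$ is the indicator that $\mathcal L$ is nonempty,
$$F_{2m}(\mathcal K)\ \ge\ \sum_{j=0}^{2m}2^{-2m}\binom{2m}{j}\rho^{2m-j}q_j\ \ge\ \frac12\rho^mq_m.$$
The last inequality keeps the terms $j\le m$. They have total binomial weight at least $1/2$ and satisfy $q_j\ge q_m$. ∎

## Appendix B. Proof of Lemma 2

*Descent directions.* For an $a\times b$ matrix $H$, put
$$H^\perp=(I-P_1)H(I-P_2),\qquad \mathscr PH=H-H^\perp.$$
These maps are complementary orthogonal projections. Let $M=U_M\Sigma_MV_M^*$ be the thin SVD, and let $R=U_MV_M^*$ be the polar factor of $M$. By Cauchy–Schwarz, $\|R\|_\infty\le\alpha:=\sqrt{uv}$.

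If $M$ is not the unique minimizer, then some $H\ne0$ vanishes on the samples and satisfies $\|M+H\|_*\le\|M\|_*$. Let $W$ be the polar factor of $H^\perp$, with $W=0$ if $H^\perp=0$. The row and column spaces of $W$ are orthogonal to those of $R$, so $\|R+W\|\le1$. The usual subgradient computation [4] gives
$$\|M\|_*\ \ge\ \langle R+W,M+H\rangle=\|M\|_*+\langle R,H\rangle+\|H^\perp\|_*.$$
Hence $\|H^\perp\|_*\le\alpha\|H\|_1$. After scaling, $H$ belongs to the compact set
$$\mathcal K=\{H:\ \|H\|_1=1,\ \|H^\perp\|_*\le\alpha\}. \tag{10}$$

The failure probability is therefore at most the number $q_m$ of Lemma 1, with $d=ab$. Write $G=g_{2m}$ as an $a\times b$ matrix. For every $H\in\mathcal K$,
$$\langle G,H\rangle=\langle\mathscr PG,H\rangle+\langle G,H^\perp\rangle\ \le\ \|\mathscr PG\|_\infty+\alpha\|G\|. \tag{11}$$

*An exponential moment.* Both terms of (11) are handled by the following estimate, due in substance to Ahlswede and Winter [16]. Put $c=\cosh(1/3)-1$. Let $B$ be a random $d_1\times d_2$ matrix distributed as $-B$, with $\|B\|\le1$ and $\|\mathbb EBB^*\|,\|\mathbb EB^*B\|\le\sigma^2$. Then independent copies of $B$ satisfy
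$$\mathbb E\,e^{\|B_1+\dots+B_k\|/3}\le(d_1+d_2)\,e^{ck\sigma^2}. \tag{12}$$

To see this, let $A_t=\begin{pmatrix}0&B_t\\B_t^*&0\end{pmatrix}$. By symmetry and the bound $\cosh(x/3)\le1+cx^2$ on $[-1,1]$,
$$\mathbb Ee^{A_t/3}=\mathbb E\cosh(A_t/3)\preceq I+c\,\mathbb EA_t^2\preceq e^{c\sigma^2}I.$$
The left side of (12) is at most $\mathbb E\operatorname{tr}e^{(A_1+\dots+A_k)/3}$. The Golden–Thompson inequality [17, Section IX.3] states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for Hermitian $A,A'$. Using it to remove one summand at a time gives (12).

*The two terms.* For each position $s=(i,j)$,
$$\|\mathscr Pe_s\|_F^2=1-(1-P_1(i,i))(1-P_2(j,j))\le u+v.$$
Fix a position $z$. Since $\mathscr P$ is an orthogonal projection,
$$|(\mathscr Pe_s)(z)|\le\|\mathscr Pe_s\|_F\|\mathscr Pe_z\|_F\le w,\qquad \mathbb E_s|(\mathscr Pe_s)(z)|^2=\frac{\|\mathscr Pe_z\|_F^2}{ab}\le\frac{u+v}{ab}.$$
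Apply (12) to the scalar $B=\omega(\mathscr Pe_s)(z)/w$ and sum over $z$. This gives
$$\mathbb E\,e^{\|\mathscr PG\|_\infty/(3w)}\le2ab\,\exp\left(\frac{2cm(u+v)}{abw^2}\right). \tag{13}$$

Next apply (12) to the matrix $B=\alpha\omega e_s/w$. Here $\alpha\le u+v\le w$, while $\mathbb Ee_se_s^*=I/a$ and $\mathbb Ee_s^*e_s=I/b$ have norm at most $n/(ab)$. Thus
$$\mathbb E\,e^{\alpha\|G\|/(3w)}\le(a+b)\exp\left(\frac{2cm\,nuv}{abw^2}\right). \tag{14}$$

Take $\lambda=1/(6w)$ in Lemma 1. By (11) and Cauchy–Schwarz, the expectation there is at most the geometric mean of (13) and (14). Hence
$$q_m\le2\sqrt{2ab(a+b)}\,\exp\left(-\Big(\frac1{3\pi}-c\Big)\frac m{abw}\right).$$
The prefactor is at most $4n^{3/2}$. Since $1/(3\pi)>0.1061$ and $c<0.0561$, the lemma follows. ∎

## Appendix C. Proof of Theorem 1

We use the matrix Chernoff inequality [18], in the form without replacement that follows from [19]; see [20, Theorem 2.2]. Draw $Y_1,\dots,Y_\ell$ uniformly without replacement from a finite family of Hermitian positive semidefinite $r\times r$ matrices of norm at most $L$. Put $\xi=\ell\,\lambda_{\min}(\mathbb EY_1)$. Then, for $0\le\tau<1$,
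$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_tY_t\Big)\le(1-\tau)\xi\Big\}\le r\left[\frac{e^{-\tau}}{(1-\tau)^{1-\tau}}\right]^{\xi/L}.$$

Write $U_{\mathcal I}=U(\mathcal I,:)$ and $V_{\mathcal J}=V(\mathcal J,:)$, so that $X_{RC}=U_{\mathcal I}\Sigma V_{\mathcal J}^*$. For the family $U(i,:)^*U(i,:)$ we have $\xi=a/N$ and $L=\mu_1r/N$. Taking $\tau=1/2$, and then letting $\tau\to1$, gives
$$\mathbb P\Big\{\lambda_{\min}(U_{\mathcal I}^*U_{\mathcal I})\le\frac a{2N}\Big\}\le re^{-a/(8\mu_1r)},\qquad \mathbb P\{\operatorname{rank}U_{\mathcal I}<r\}\le re^{-a/(\mu_1r)}. \tag{15}$$
The same bounds hold for $V_{\mathcal J}$, with $b,T,\mu_2$ in place of $a,N,\mu_1$.

*Completion.* Put $\nu=r^2\mu_1\mu_2$ and $\gamma=2\sqrt\beta\log(2n)$. Then (7) reads $m\ge8\nu(a+b)\gamma^2$, and the permitted failure probability is $4n^2e^{-\gamma}$.

If $m\ge ab\gamma$, then every entry of $X_{RC}$ is observed, except with probability at most $ab\,e^{-m/(ab)}\le n^2e^{-\gamma}$. We may therefore assume $m<ab\gamma$, which gives
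$$\min\{a,b\}>\frac{ab}{a+b}>8\nu\gamma. \tag{16}$$

By (15) and (16), except with probability at most $2re^{-\gamma}$,
$$U_{\mathcal I}^*U_{\mathcal I}\succeq\frac a{2N}I,\qquad V_{\mathcal J}^*V_{\mathcal J}\succeq\frac b{2T}I.$$
Fix such $\mathcal I$ and $\mathcal J$. The projection onto the range of $X_{RC}$ is $U_{\mathcal I}(U_{\mathcal I}^*U_{\mathcal I})^{-1}U_{\mathcal I}^*$, whose diagonal entries are at most $u=2\mu_1r/a$. Likewise we may take $v=2\mu_2r/b$. Then
$$abw=2\mu_1rb+2\mu_2ra+4\nu n\le6\nu(a+b).$$
By Lemma 2, the total failure probability is at most
$$2re^{-\gamma}+4n^{3/2}e^{-\gamma^2/15}. \tag{17}$$

It remains to check the constants. By (16), $r\le n$ and
$$n\ge\frac{2ab}{a+b}>16\gamma>32\log(2n).$$
This forces $n>185$. Hence $\gamma>11.8$, and so $\gamma-\gamma^2/15<\log13$. Thus (17) is at most
$$(2n+52n^{3/2})e^{-\gamma}\le54n^{3/2}e^{-\gamma}\le4n^2e^{-\gamma}.$$
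This proves part 1.

*Inpainting.* When $\hat Z=X_{RC}$, the feasible set of (3) is closed and contains $X$. On a component of $\mathcal G$ that misses $\mathcal I$, adding a constant to all entries changes neither the objective nor the constraints. After we fix one entry in each such component, (1) makes the feasible set compact, so a minimizer exists.

For any feasible $\hat X$, the difference $\hat X-X$ vanishes on $\mathcal I\times\mathcal J$. It changes by at most $2C$ along each edge and each time step. Summing along a shortest path to $\mathcal I\times\mathcal J$ gives (8).

*Rank.* Under (4), the second bound in (15) is at most $\delta/2$, and the same holds for $V_{\mathcal J}$. Hence $X_{RC}$ has rank $r$ except with probability at most $\delta$. A union bound finishes the proof. ∎

## Appendix D. Proof of Proposition 1

Consider the $2^N$ signals $X_\varepsilon=t\operatorname{diag}(\varepsilon)X_0$, where $\varepsilon\in\{\pm1\}^N$ and $t>0$. They share the rank, incoherence and condition number of $X_0$. They are distinct because $X_0$ has no zero row. Every smoothness quantity in [1] tends to zero with $t$, so for small $t$ all these signals satisfy the smoothness bounds.

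Choose $\varepsilon$ uniformly at random. Condition on $\mathcal I$, $\mathcal J$, $\mathcal S$, the signs indexed by $\mathcal I$, and the internal randomness of the rule. The output is then fixed, while $X_\varepsilon$ is uniform over $2^{N-a}$ matrices. The average success probability is thus at most $2^{-(N-a)}$, and the same bound holds for at least one fixed $\varepsilon$. ∎
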